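# Size-independent synchronization of nonlinearly coupled Chua oscillators on random directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies $N$ Chua oscillators coupled through the first state coordinate over a random directed graph with $d\ge2$ incoming and $d$ outgoing one-way links per node. The coupling is confined to a sector $[k_1,k_2]$, and $K=dk_1$. Suppose that $K$ exceeds a threshold polylogarithmic in $d$ and that $k_2\le cK\ln K$, where $c>0$ is an absolute constant. Then, with probability tending to one as $N\to\infty$, the network synchronizes globally and exponentially under every coupling in the sector, including link-dependent and time-varying ones. Thus every ratio $k_2/k_1$ is tolerated with a gain independent of $N$. Conversely, for oscillators with three equilibria and sufficiently large $K\le e^d$, a single smooth odd coupling function prevents global synchronization once $k_2\ge1000K\ln K$. For larger $K$ the two bounds differ by a factor of order at most $\ln\ln K$.

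## 1. Introduction

A basic design question for networks of chaotic circuits is whether arbitrarily many of them can be synchronized with a bounded number of links per node and a bounded gain per link. Physical links are nonlinear, and the conductance of a memristive link changes during operation. Often only a lower bound $k_1$ and an upper bound $k_2$ on the gain are known.

For linear coupling, spectral conditions answer the question on undirected graphs (Wu and Chua, 1995) and directed graphs (Wu, 2005), and random graphs scale well (Medvedev, 2010). On an undirected graph an odd nonlinear coupling has symmetric gains, so that dissipativity arguments of the type used by Stan and Sepulchre (2007) involve $k_1$ only. One-way links have no such symmetry. Feketa et al. (2019) posed the problem of trading the sector against the topology for Chua networks and derived a sufficient matrix condition. That condition penalizes differences between the neighbourhoods of the nodes and does not cover the sparse random networks considered here (see Section 3.4).

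Along a solution, a sector nonlinearity acts as a set of time-varying link weights. General rate bounds for consensus with such weights deteriorate with the depth of the graph (Angeli and Bliman, 2007), and convergence can be exponentially slow in $N$ when the Perron vector varies (Olshevsky and Tsitsiklis, 2011; Charron-Bost, 2020). The closest results concern the biased random walks of Azar et al. (1996). Olesker-Taylor et al. (2024) proved that undirected expanders keep their spectral gap under a sufficiently small static reversible bias, and can lose it under a large one. Doron et al. (2023, 2025) showed that adversarial walks on lossless expanders accumulate entropy. Their results point to the role of small sets, but concern the spreading of a walk rather than contraction to consensus.

This paper shows that sparse random directed networks tolerate every sector ratio with a gain independent of $N$, already for degree $d=2$. With $K=dk_1$, the largest admissible $k_2$ is of exact order $K\ln K$ when $K$ lies between a polylogarithmic function of $d$ and $e^d$, and the oscillator has three equilibria. The effect is not spectral: there are directed expanders on which no size-independent gain tolerates the ratio $k_2/k_1=9d$.

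Section 2 introduces the network. Section 3 derives the synchronization condition. Section 4 proves the converse and determines the degree that a given sector requires. Section 5 lists what remains open.

## 2. Problem Statement

Consider the Chua oscillators

$$
\begin{aligned}
\dot x_{i1}&=\alpha\big(-x_{i1}+x_{i2}-f(x_{i1})\big)+u_i,\\
\dot x_{i2}&=x_{i1}-x_{i2}+x_{i3},\\
\dot x_{i3}&=-\beta x_{i2}-\gamma x_{i3},\qquad y_i=x_{i1},
\end{aligned}\tag{1}
$$

for $i\in V=\{1,\dots,N\}$, where

$$f(y)=ay+\tfrac12(b-a)(|y+1|-|y-1|),$$

$\alpha,\beta>0$, $\gamma\ge0$ and $a,b<0$. Put $\Lambda=\max\{|a|,|b|\}$.

The interconnection is a directed graph $\Gamma=(V,E)$, in which an arc $i\to j$ means that node $i$ measures $y_j$. Throughout, every node has $d\ge2$ outgoing and $d$ incoming arcs, and there are no loops, multiple arcs or pairs of opposite arcs. The adjacency matrix divided by $d$ is denoted by $P$.

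A *static coupling* is

$$
u_i=-\sum_{j:\,i\to j}k(y_i-y_j),\qquad 0<k_1\le \frac{k(s)}{s}\le k_2\quad(s\ne0),\tag{2}
$$

with $k$ odd and locally Lipschitz. Along each solution it is a special case of

$$
u_i=\sum_{j:\,i\to j}w_{ij}(t)(y_j-y_i),\qquad k_1\le w_{ij}(t)\le k_2,\tag{3}
$$

with measurable $w_{ij}$. The form (3) also covers memristive links whose memductance stays in $[k_1,k_2]$, whatever their internal dynamics. The network *synchronizes* if $|\boldsymbol x_i(t)-\boldsymbol x_j(t)|\to0$ for all $i,j$ and all initial states. Set

$$K=dk_1,\qquad \rho=\max\{1,k_2/K\}.$$

Let $\Gamma_{N,d}$ be chosen uniformly among the graphs described above. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed. The problem is to find the triples $(d,k_1,k_2)$ for which, w.h.p., every coupling in the sector synchronizes the network on $\Gamma_{N,d}$. The coupling may depend on the graph.

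For $S\subseteq V$, let $E(S)$ be the set of arcs with both ends in $S$, and let $\deg(i,S)$ be the number of arcs from $i$ into $S$. Let $\operatorname{dist}(i,S)$ be the length of a shortest directed path from $i$ to $S$, and put $S^{(r)}=\{i:\operatorname{dist}(i,S)\le r\}$. Then $|S^{(r)}|\le d^{r+1}|S|$. Inequalities and maxima of vectors are taken componentwise.

## 3. Synchronization Conditions

After time is rescaled by $K$, the coupling (3) alone generates the system

$$
\dot z_i=\sum_{j:\,i\to j}\omega_{ij}(t)(z_j-z_i),\qquad 1/d\le\omega_{ij}(t)\le\rho.\tag{4}
$$

Its transition matrix $\Phi(t,s)$ is stochastic. The main task is to bound $\Phi$ with a decay rate and an overshoot that are both independent of $N$, in a seminorm compatible with $f$.

### 3.1 Sparse interconnection graphs

**Assumption 1.** There are $J\ge1$ and $n_0\in\mathbb N$ such that the following hold.

(a) For every integer $m\ge1$, each set with $|S|\le d^{-20m}N$ satisfies $|E(S)|\le(1+1/m)|S|$.

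(b) For each $B_0$ with $|B_0|\le N/2$ there are sets $B_1,\dots,B_{n_0}$ such that $|B_{n_0}|\le d^{-250}N$ and, for $1\le r\le n_0$,

$$
\deg(i,B_r)\le J\quad(i\notin B_r),\qquad
\deg(i,V\setminus B_{r-1})\ge d/J\quad(i\in B_{r-1}\setminus B_r).
$$

The assumption implies strong connectivity. Otherwise, since in- and out-degrees agree, some nonempty set $B_0$ with $|B_0|\le N/2$ has no outgoing arcs. By (b) it lies in every $B_r$, and then $|E(B_0)|=d|B_0|$ contradicts (a) with $m=2$.

**Lemma 1.** There are absolute constants $C_0,n_0$ such that, for each $d\ge2$, the graph $\Gamma_{N,d}$ satisfies Assumption 1 w.h.p. with $J=C_0\ln d$.

*Proof.* Use the configuration model, which matches $dN$ outgoing half-arcs uniformly to $dN$ incoming ones. By the standard Poisson approximation for short cycles (cf. Wormald, 1999), the probability of having no loops, multiple arcs or opposite arcs has a positive limit. Conditioned on this event the graph is $\Gamma_{N,d}$, so it suffices to work in this model. Any $p$ specified half-arcs all end in $S$ with probability at most $u^p$, where $s=|S|$ and $u=s/N$.

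For (a), fix $s$, take the largest admissible $m$, and let $p=\lfloor(1+1/m)s\rfloor+1$. Then $s<p\le3s$ and $p-s\ge\frac12+\frac{s}{2m}$. A violating set of size $s$ exists with probability at most

$$
\binom Ns\binom{ds}{p}u^p\le(e^4d^3)^su^{p-s}\le d^{-s}\sqrt{s/N}.
$$

The sum over $s$ tends to zero.

For (b), let $J_0=\lceil20\ln d\rceil+200$, and choose an absolute $d_0$ such that $3J_0\le\sqrt d$ for $d\ge d_0$.

*Case $d\ge d_0$.* Two further properties hold w.h.p. First, for each $B_0$ with $|B_0|\le N/2$, at most $12N/d$ nodes satisfy $\deg(i,B_0)>3d/4$. Indeed, by the inequality of Hoeffding (1963) for sampling without replacement, $\lceil12N/d\rceil$ given nodes all do so with probability at most $e^{-3N/2}$. There are at most $4^N$ choices of the two sets.

Second, $|E(S)|\le J_0|S|$ whenever $u\le24/d$. For $u\le d^{-20}$ this follows from (a). For larger $u$, the union bound for size $s$ is at most $[ed^{20}(24e/J_0)^{J_0}]^s\le e^{-s}$.

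Given $U$ with $|U|\le12N/d$, repeatedly add a node having more than $2J_0$ arcs into the current set, and call the result $U^*$. The second property gives $|U^*|\le2|U|$. Define

$$U_r=\{i:\deg(i,B_{r-1})>3d/4\},\qquad B_r=U_r^*.$$

Then $|B_1|\le24N/d$. For $r\ge2$ one has $U_r\subseteq B_{r-1}$, so that $\frac{3d}4|U_r|\le J_0|B_{r-1}|$ and $|B_r|\le d^{-1/2}|B_{r-1}|$. Thus (b) holds with $J=2J_0$ and $501$ steps.

*Case $d<d_0$.* Exactly $p$ arcs leave a given set $S$ with probability

$$
\binom{ds}{p}\binom{dN-ds}{p}\Big/\binom{dN}{ds}\le\binom{dN}{p}^2\binom Ns^{-2}.
$$

Also $\binom Ns\ge2^s$ for $s\le N/2$. Hence, for a sufficiently small absolute $c_0>0$, w.h.p. at least $c_0N$ arcs leave every set with $d^{-250}N\le s\le N/2$. The sets $B_r=\{i\in B_{r-1}:\deg(i,B_{r-1})=d\}$ therefore lose at least $c_0N/d_0$ nodes per step until their size is at most $d^{-250}N$. Thus (b) holds with $J=d_0$ and a bounded number of steps.

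In both cases the chain can be prolonged by repeating its last set. $\square$

For an integer $\ell\ge1$, call $S$ *$\ell$-closed* if $\deg(i,S^{(2\ell)})\le1$ for every $i\notin S$. The closure $\overline U$ of a set $U$ is obtained by adding violating nodes one at a time. It lies in every $\ell$-closed superset of $U$. Bounding closures by counting excess edges is a familiar device for sparse random graphs (Shelah and Spencer, 1988).

**Lemma 2.** Let Assumption 1(a) hold.

(i) If $|U|\le d^{-244\ell}N$, then $|\overline U|\le3|U|$.

(ii) If $S$ is $\ell$-closed and $|S|\le d^{-244\ell}N$, there is an $\ell$-closed $S'\subseteq S$ with $|S'|\le d^{-1/8}|S|$ such that every node outside $S'$ has at least $d/2$ arcs into $V\setminus S^{(2\ell)}$.

*Proof.* (i) Suppose that $U\ne\emptyset$ and that $2|U|$ nodes have been added. For each of them keep two violating arcs, together with shortest paths from their heads to the set current at that moment. Let $H$ consist of $U$, the added nodes and these paths. Then

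$$|H|\le(3+8\ell)|U|\le11\ell|U|\le d^{-240\ell}N.$$

Every node of $H\setminus U$ has an arc into $H$, and every added node has two. Hence $|E(H)|\ge|H|+|U|$, which contradicts Assumption 1(a) with $m=12\ell$.

(ii) Let $p=2$ if $d<16$ and $p=\lceil d/2\rceil$ otherwise. Put $U=\{i:\deg(i,S^{(2\ell)})\ge p\}\subseteq S$ and $S'=\overline U\subseteq S$. Nodes outside $S'$ have at least $d-p+1\ge d/2$ arcs into $V\setminus S^{(2\ell)}$.

For each node of $U$ choose $p$ arcs into $S^{(2\ell)}$ and shortest paths from their heads to $S$. Together with $S$ they form a set $H$ with

$$
|H|\le|S|+2\ell p|U|\le d^{-240\ell}N,\qquad |E(H)|\ge|H|-|S|+p|U|.
$$

Assumption 1(a) with $m=12\ell$ gives $|U|\le1.3|S|/p$. If $d<16$, then $U$ is already $\ell$-closed and $|S'|\le0.65|S|$. Otherwise (i) gives $|S'|\le7.8|S|/d$. Both bounds are at most $d^{-1/8}|S|$. $\square$

### 3.2 Shrinking of exceptional sets

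System (4) is cooperative, so the following comparison principle holds. Let $z$ be a solution and let $\psi(0)\le z(0)$. Suppose that at each node either $\psi_i\le z_i$ is already known for all $t$, or

$$
\dot\psi_i\le\sum_{j:\,i\to j}\omega_{ij}(\psi_j-\psi_i).\tag{5}
$$

Then $\psi\le z$ for all $t\ge0$.

Let $Z_t$ be a Poisson variable with mean $\rho t$, and put $\pi_n(t)=\Pr(Z_t\le n)$ for $n\in\mathbb Z$. Then $\dot\pi_n=\rho(\pi_{n-1}-\pi_n)$.

**Lemma 3.** Let Assumption 1(a) hold and let $z\ge0$ solve (4).

(i) If $S$ is $\ell$-closed, $0\le r\le\ell$, and $z(0)\ge1$ outside $S^{(r)}$, then $z(t)\ge\pi_\ell(t)$ outside $S^{(r+\ell)}$.

(ii) If $z(0)\ge1$ outside a set $B$ with $|B|\le d^{-250\ell}N$, then $z(\tau_\ell)\ge\theta_\ell$ outside a set of size at most $d^{-250\ell}|B|$, where

$$
\tau_\ell=512\ell^2/\rho,\qquad\theta_\ell=\big(1-e^{-\ell/(8\rho)}\big)^{4096\ell}.
$$

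*Proof.* (i) Take $\psi_i=\pi_{D_i-r-1}$ with $D_i=\min\{\operatorname{dist}(i,S),r+\ell+1\}$. This vanishes on $S$. A node $i\notin S$ has at most one arc $i\to j$ with $D_j<D_i$, and for this arc $D_j=D_i-1$. Its weight is at most $\rho$, so (5) holds.

(ii) Let $S,S'$ be as in Lemma 2(ii), and suppose first that $z(0)\ge1$ outside $S^{(\ell)}$. With $D_i=\min\{\operatorname{dist}(i,S'),\ell+1\}$, take

$$
\psi_i=\begin{cases}\pi_\ell,&i\notin S^{(2\ell)},\\(1-e^{-t/2})\pi_{D_i-1},&i\in S^{(2\ell)}.\end{cases}
$$

Outside $S^{(2\ell)}$ one has $\psi\le z$ by (i), and $\psi=0$ on $S'$. At any other node $i$, the arcs leaving $S^{(2\ell)}$ have total weight at least $1/2$. They contribute at least $\frac12e^{-t/2}\pi_{D_i-1}$ to the right side of (5). At most one arc contributes negatively, and its contribution is at least $(1-e^{-t/2})\dot\pi_{D_i-1}$. So (5) holds, and $z(t)\ge(1-e^{-t/2})\pi_\ell(t)$ outside $(S')^{(\ell)}$.

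At $t=\ell/(4\rho)$, Markov's inequality gives $1-\pi_\ell\le e^{-\ell}\,\mathbb Ee^{Z_t}\le e^{-\ell/2}$. The lower bound is then at least $(1-e^{-\ell/(8\rho)})^2$.

By linearity this step can be repeated $2048\ell$ times, starting from $S=\overline B$. The final exceptional set has size at most $3d^{\ell+1}d^{-256\ell}|B|\le d^{-250\ell}|B|$. $\square$

The losses in Lemma 3(ii) are summable over the scales $\ell=1,2,4,\dots$. Indeed, the function $-\ln(1-e^{-s})$ is decreasing, and its integral over $(0,\infty)$ is $\sum n^{-2}<2$. Therefore

$$
-\sum_{\ell=1,2,4,\dots}\ln\theta_\ell\le8192\int_0^\infty-\ln\big(1-e^{-s/(8\rho)}\big)\,ds\le2^{17}\rho.\tag{6}
$$

The linear dependence on $\rho$ in (6) produces the law $K\ln K$. Define

$$
q=(6J^2\rho)^{-n_0}e^{-2^{17}\rho},\qquad\tilde P=\tfrac12(I+P).\tag{7}
$$

**Lemma 4.** Let Assumption 1 hold and let $L$ be a power of two. There is a time $T\le n_0+700L^2$ with the following property. For every $\xi\in[0,1]^N$ and all weights in (4), the vector $z=\Phi(T,0)\tilde P\xi$ has at most $d^{-L}N$ entries below $q$, or at most $d^{-L}N$ entries above $1-q$.

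*Proof.* Replacing $\xi$ by $\mathbf1-\xi$ if necessary, assume that $\xi\ge1/2$ outside a set $B_0$ with $|B_0|\le N/2$. Take the sets of Assumption 1(b). Then $\tilde P\xi\ge1/(4J)$ outside $B_1$.

Suppose that a nonnegative solution is initially at least $1$ outside $B_r$, where $1\le r<n_0$. The function

$$
\psi_i=e^{-J\rho t}\cdot\begin{cases}1,&i\notin B_r,\\1-e^{-t/J},&i\in B_r\setminus B_{r+1},\\0,&i\in B_r\cap B_{r+1}\end{cases}
$$

satisfies (5). Indeed, at most $J$ arcs from any node contribute negatively, each at least $-\rho\psi_i$. In the middle case the arcs leaving $B_r$ contribute at least $J^{-1}e^{-t/J}e^{-J\rho t}$. At time $1/(J\rho)$ the solution is therefore at least $1/(6J^2\rho)$ outside $B_{r+1}$.

After $n_0-1$ such steps, the solution starting at $\tilde P\xi$ is at least $(6J^2\rho)^{-n_0}$ outside a set of size at most $d^{-250}N$. Now apply Lemma 3(ii) for $\ell=1,2,4,\dots,L$ and use (6). $\square$

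### 3.3 A size-independent contraction estimate

Put $\kappa=q^3$ and $\varphi(u)=\min\{u,1-u\}^{\kappa/\ln d}$. For $z\in\mathbb R^N$ with ordered entries $z_{[1]}\ge\dots\ge z_{[N]}$, define

$$
\|z\|=\int_{\mathbb R}\varphi\Big(\frac{|\{i:z_i>s\}|}N\Big)ds=\sum_{r=1}^{N-1}\varphi(r/N)\,(z_{[r]}-z_{[r+1]}).\tag{8}
$$

Since $\varphi$ is concave and symmetric, (8) is the Lovász extension of a symmetric submodular set function, and hence a seminorm (Lovász, 1983). The following properties are immediate from (8).

- $N^{-1}(z_{[1]}-z_{[N]})\le\|z\|\le z_{[1]}-z_{[N]}$.
- $\|f(z)\|\le\Lambda\|z\|$, where $f$ acts componentwise. This uses the monotonicity of $f$.
- If $|B|\le N/2$ and $|U|\le d^m|B|$ with $m\in\mathbb R$, then $\|\mathbf1_U\|\le e^{\kappa m}\|\mathbf1_B\|$.
- The induced seminorm of a stochastic matrix is attained at an indicator $\mathbf1_B$ with $0<|B|\le N/2$. To see this, decompose $z$ into the indicators of its level sets and pass to complements where needed.

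**Lemma 5.** Under Assumption 1, all weights in (4) satisfy

$$\|\Phi(t,s)\|\le4e^{-q^{10}(t-s)},\qquad t\ge s.$$

*Proof.* The numerical inequalities below use $q\le e^{-2^{17}}$, $\rho\le q^{-1/2}$ and $n_0\le q^{-1}$. Fix $B$ with $0<|B|\le N/2$, and let

$$z(t)=\Phi(t,0)\mathbf1_B,\qquad g_t(s)=\|\mathbf1_{\{z(t)>s\}}\|/\|\mathbf1_B\|.$$

Then $\|z(t)\|=\|\mathbf1_B\|\int_0^1g_t(s)\,ds$.

*Overshoot.* For each $\ell\ge1$, at most $d^{250\ell}|B|$ entries of $z(t)$ exceed $1-\pi_\ell(t)$. This is trivial if $|B|>d^{-250\ell}N$. Otherwise it follows from Lemma 2(i) and Lemma 3(i), applied to $\mathbf1-z$ with $S=\overline B$ and $r=0$. Thus $g_t(s)\le e^{250\kappa\ell}$ for $s\ge1-\pi_\ell(t)$, and

$$
\int_0^1g_t(s)^2ds\le\mathbb Ee^{500\kappa(1+Z_t)}\le e^{1000\kappa(1+\rho t)}.\tag{9}
$$

The class of weights is invariant under time shifts. Consequently $\|\Phi(t,s)\|\le e^{1000\kappa\rho}$ whenever $0\le t-s\le1$.

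It is now shown that there is a time $T_B\in[1,q^{-7}]$ such that

$$
\|z(t)\|\le2\|\mathbf1_B\|\quad(0\le t\le T_B),\qquad\|z(T_B)\|\le e^{-\kappa}\|\mathbf1_B\|.\tag{10}
$$

Let $\ell=\lceil1/q\rceil$.

*Small sets: $|B|\le d^{-250\ell}N$.* Take $T_B=\tau_\ell$. The right side of (9) is at most $4$ on $[0,T_B]$, which gives the first bound in (10). Put

$$\eta=1-\theta_\ell\le4096\,\ell\,e^{-\ell/(8\rho)}\le\kappa^2/4.$$

Lemma 3(ii), applied to $\mathbf1-z$, gives $g_{T_B}(s)\le e^{-250\kappa\ell}$ for $s\ge\eta$. Using the Cauchy–Schwarz inequality on $[0,\eta]$,

$$\int_0^1g_{T_B}(s)\,ds\le e^{-250\kappa\ell}+2\sqrt\eta\le e^{-\kappa}.$$

*Large sets: $|B|>d^{-250\ell}N$.* Here $\|\mathbf1_B\|\ge e^{-500q^2}$ and $\|z(t)\|\le1$, so the first bound in (10) holds for all $t$. Choose a power of two $L\in[1/\kappa,2/\kappa)$, take $T$ from Lemma 4, and set $T_B=T+1$. For $\xi\in[0,1]^N$ and $s\ge0$, that lemma yields

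$$\|\Phi(s+T,s)\tilde P\xi\|\le1-q+qe^{-\kappa L}\le1-q/2.$$

Let $Q(t)$ be the stochastic transition matrix from time $0$ generated by the weights $\omega_{ij}-1/d\ge0$. The generator of (4) equals that of $Q$ plus $2(\tilde P-I)$. Variation of constants on $[0,1]$ gives

$$
z(T_B)=e^{-2}\Phi(T_B,1)Q(1)\mathbf1_B+\int_0^12e^{-2s}\,\Phi(T_B,s)\tilde PQ(s)\mathbf1_B\,ds.
$$

Factor $\Phi(T_B,s)=\Phi(T_B,s+T)\Phi(s+T,s)$ to obtain

$$
\|z(T_B)\|\le e^{-2}+(1-e^{-2})e^{1000\kappa\rho}(1-q/2)\le e^{1000\kappa\rho-q/4}\le e^{-\kappa}\|\mathbf1_B\|.
$$

This proves (10).

The lemma now follows by induction on $\lceil t-s\rceil$. Shift time so that $s=0$, and note that $q^{10}T_B\le\kappa$. If $t\le T_B$, the first bound in (10) suffices. Otherwise the induction hypothesis gives

$$\|z(t)\|\le4e^{-q^{10}(t-T_B)}e^{-\kappa}\|\mathbf1_B\|\le4e^{-q^{10}t}\|\mathbf1_B\|.\qquad\square$$

### 3.4 Error dynamics and main result

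Collect the three coordinates of the oscillators in vectors $y,\zeta_2,\zeta_3\in\mathbb R^N$. The matrix

$$\mathbf A_0=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix}$$

is Hurwitz. Choose $M,\mu>0$ such that all entries of $e^{\mathbf A_0t}$ are bounded in modulus by $Me^{-2\mu t}$. Set

$$Y(t)=\max_{0\le s\le t}e^{\mu s}\|y(s)\|,\qquad Y_0=\|\zeta_2(0)\|+\|\zeta_3(0)\|.$$

The last two equations of (1) give

$$\|\zeta_r(t)\|\le Me^{-\mu t}\big(Y_0+Y(t)/\mu\big),\qquad r=2,3.$$

In the original time, Lemma 5 provides the decay rate $q^{10}K$. If this exceeds $\mu$, variation of constants in the first equation of (1) yields

$$
Y(t)\le4\|y(0)\|+\frac{4\alpha}{q^{10}K-\mu}\Big[\Big(1+\Lambda+\frac M\mu\Big)Y(t)+MY_0\Big].
$$

Hence $Y$ is bounded, and all synchronization errors are $O(e^{-\mu t})$, provided that

$$
q^{10}K\ge K_*:=\mu+8\alpha(1+\Lambda+M/\mu).\tag{11}
$$

With $J$ and $n_0$ from Lemma 1, definition (7) gives

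$$q^{-10}\le(1+\ln d)^{C_1}e^{C_1(1+k_2/K)}$$

for an absolute constant $C_1$. So (11) holds if $\sqrt K\ge K_*e^{C_1}(1+\ln d)^{C_1}$ and $k_2\le K\ln K/(2C_1)$. This proves the main result.

**Theorem 6.** There are absolute constants $c,C>0$, and constants $K_0,\mu>0$ depending only on the oscillator, with the following property. Let $d\ge2$, $K=dk_1$, and

$$
K\ge K_0(1+\ln d)^C,\qquad k_2\le cK\ln K.\tag{12}
$$

Then, w.h.p., the network (1) on $\Gamma_{N,d}$ synchronizes for all couplings (3), and in particular for all couplings (2). Every solution satisfies $|\boldsymbol x_i(t)-\boldsymbol x_j(t)|=O(e^{-\mu t})$.

For fixed $d$ and any fixed ratio $k_2/k_1$, condition (12) holds for all $k_1$ above a threshold independent of $N$. The mechanism is that a small group of nodes can sustain a different state only if strong links keep pulling its surroundings towards it. This needs many short return paths, which Assumption 1(a) excludes.

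**Example 1.** Take $\alpha=15.61$, $\beta=25.581$, $\gamma=0$, $a=-1.142$, $b=-0.715$ as in Feketa et al. (2019). Let $d=6$ and $k(s)=k_1(s+99\arctan s)$, so that $k_2=100k_1$. By Theorem 6, one sufficiently large $k_1$ synchronizes $\Gamma_{N,6}$ w.h.p. The same $k_1$ works for memristive links with memductance in $[k_1,100k_1]$.

The condition of Feketa et al. (2019) requires a Metzler matrix to be Hurwitz. In terms of the adjacency matrix $(\alpha_{ij})$, its leading principal block has row sums at least

$$\alpha(|a|-1)-dk_1+k_2\sum_{j\ne1,i}|\alpha_{ij}-\alpha_{1j}|.$$

For large $N$, Assumption 1(a) allows two nodes at most two common out-neighbours, so the last sum is at least $2d-6$. For $d\ge6$ and $|a|\ge1$ these row sums are nonnegative, and that condition fails for every sector.

## 4. Loss of Synchronization

This section bounds the admissible $k_2$ from above, using only static couplings (2).

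**Assumption 2.** The number $\vartheta=\beta/(\beta+\gamma)$ lies strictly between $|a|$ and $|b|$.

Equivalently, the uncoupled oscillator has exactly three equilibria, as in Example 1. Put $\nu=\alpha(\Lambda-\vartheta)>0$. Let $y^*=0$ if $|b|>\vartheta$, and $y^*=(|a|-|b|)/(|a|-\vartheta)>1$ otherwise. Near $y^*$ one has $-\alpha(\vartheta y+f(y))=\nu(y-y^*)$. Therefore every sufficiently small solution $v$ of

$$
\sum_{j:\,i\to j}w_{ij}(v_j-v_i)+\nu v_i=0,\qquad i\in V,\tag{13}
$$

gives the network equilibrium $\boldsymbol x_i=(y^*+v_i)(1,1-\vartheta,-\vartheta)^\top$. A nonzero solution of (13) is nonconstant, so this equilibrium is not synchronous.

**Lemma 7.** Let $\Gamma$ be strongly connected and let Assumption 2 hold. Suppose that $\varepsilon:=\nu/(2K)\le0.01$ and that $2k_1+2KR<k_2$ for some $R>0$. Let $\psi\ge0$ be a vector with $\min_i\psi_i<1/2$, and put

$$W=\{i:\psi_i<1\},\qquad\Delta_i=\max_{j:\,i\to j}\max\{\psi_i-\psi_j,0\}.$$

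Assume that

(a) $(P\psi)_i\le R\Delta_i+\varepsilon/2$ for all $i$;

(b) $h^\top Ph\le0.97\,h^\top h$ for all $h\ge0$ with at most $(1+10^4\varepsilon^{-2})|W|$ nonzero entries.

Then the network has a nonsynchronous equilibrium for some smooth odd $k$ satisfying (2).

*Proof.* The method of lower and upper solutions is used. Here $|h|$ denotes the Euclidean norm.

*Step 1: an upper solution.* Define the increasing sequence

$$h^0=\mathbf1_W,\qquad h^{r+1}=\max\Big\{\mathbf1_W,\frac{Ph^r-(\varepsilon/2)\mathbf1}{1-\varepsilon}\Big\}.$$

Suppose that $|h^r|^2\le2500|W|$. Since $P$ is doubly stochastic, at most $10^4\varepsilon^{-2}|W|$ entries of $Ph^r$ exceed $\varepsilon/2$. So (b) applies to $h=h^{r+1}$. From $h\le\mathbf1_W+Ph/0.99$ it follows that

$$|h|^2\le|W|^{1/2}|h|+\tfrac{97}{99}|h|^2,$$

and again $|h|^2\le2500|W|$. The sequence therefore has a finite limit $h^\infty$. The vector $\overline v=h^\infty-\frac12\mathbf1$ satisfies

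$$P\overline v\le(1-\varepsilon)\overline v,\qquad\overline v\ge\underline v:=\tfrac12\mathbf1-\psi.$$

*Step 2: a solution of (13).* Iterate the monotone map $v\mapsto\max\{\underline v,Pv/(1-\varepsilon)\}$, starting from $\underline v$. The iterates increase and stay below $\overline v$, so they converge to a fixed point $v$. It is nonzero because $\underline v$ has a positive entry.

Put $G_i=(Pv)_i-(1-\varepsilon)v_i\le0$. If $G_i<0$, then $v_i=\underline v_i$. Since $v\ge\underline v$, condition (a) gives $G_i\ge-R\Delta_i$, and some arc $i\to j$ has $v_j-v_i\ge\Delta_i>0$. Give this arc the weight

$$w_{ij}=2k_1+\frac{2K|G_i|}{v_j-v_i},$$

and give all remaining arcs the weight $2k_1$. Then (13) holds with all weights in the open interval $(k_1,k_2)$.

*Step 3: a single coupling function.* Call node $i$ *flat* if $v_j=v_i$ for all arcs $i\to j$. By (13), a flat node has $v_i=0$. At a node that is not flat, (13) can be preserved under any small change of $v$ by slightly adjusting one weight.

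Among the nonzero solutions with weights in $(k_1,k_2)$, choose one whose set $F$ of flat nodes is smallest. Then $F\ne V$. If $F\ne\emptyset$, strong connectivity gives an arc $i\to j$ with $i\in F$ and $j\notin F$. The weights of the arcs starting in $F$ can be changed freely. Give them a common value $w\in(k_1,k_2)$ for which the principal submatrix of $wd(P-I)+\nu I$ on $F$ is invertible; only finitely many $w$ are excluded. Change $v_j$ from zero to a small nonzero value, solve the equations on $F$ for the entries on $F$, and adjust the weights elsewhere. Node $i$ is no longer flat and no new flat node appears, which is a contradiction.

Hence $F=\emptyset$, and $v$ can be perturbed so that the numbers $|v_i-v_j|$ are nonzero and distinct for distinct unordered pairs. Scale $v$ down until it defines an equilibrium. Since there are no opposite arcs, some smooth even function $\chi:\mathbb R\to(k_1,k_2)$ satisfies $\chi(v_i-v_j)=w_{ij}$ on all arcs. Take $k(s)=s\chi(s)$. $\square$

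**Theorem 8.** Let Assumption 2 hold. There is $K_1$, depending only on the oscillator, with the following property. If $d\ge2$, $K=dk_1\ge K_1$ and

$$
k_2\ge500\,K\ln K\,\Big(1+\frac{\ln\ln K}{\ln d}\Big),\tag{14}
$$

then, w.h.p., there is a smooth odd $k$ satisfying (2) for which the network on $\Gamma_{N,d}$ has a nonsynchronous equilibrium. For $K_1\le K\le e^d$ it suffices that $k_2\ge1000K\ln K$.

*Proof.* By Lemma 1 one may suppose that Assumption 1 holds and that $N$ is large. Put

$$\ell=\Big\lceil100\ln K\Big(1+\frac{\ln\ln K}{\ln d}\Big)\Big\rceil,\qquad n=\lceil5\ln K\rceil,\qquad R=2\ell.$$

Then (14) gives $2k_1+2KR<k_2$. For $K_1$ large, uniformly in $d$,

$$
\varepsilon\le0.01,\qquad\ell\le\ln^2K,\qquad2^n\ge4\ell/\varepsilon,\qquad2(1+10^4\varepsilon^{-2})\le K^3.
$$

*A small set close to every node.* Let $F_r$ be the set of nodes reachable from a given node in at most $r$ steps. For $r<\ell$, Assumption 1(a) gives $d|F_r|\le|E(F_{r+1})|\le\frac32|F_{r+1}|$. Hence $|F_\ell|\ge(2d/3)^\ell\ge d^{2\ell/5}$.

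Select each node independently with probability $p=d^{-\ell/5}$, and add every node whose set $F_\ell$ contains no selected node. The expected size of the result is at most $(p+e^{-1/p})N\le2pN$. So there is a set $W_0$ with $|W_0|\le2d^{-\ell/5}N$ and $\delta_i:=\operatorname{dist}(i,W_0)\le\ell$ for all $i$.

*Condition (a) of Lemma 7.* For $i\notin W_0$ choose an arc $i\to\sigma(i)$ with $\delta_{\sigma(i)}=\delta_i-1$. Obtain $W_{m+1}$ from $W_m$ by adding, for every arc $i\to j$ with $i\in W_m$, the path $j,\sigma(j),\sigma^2(j),\dots$ to $W_0$. Then $|W_{m+1}|\le(1+d\ell)|W_m|$.

Let $m_i$ be the first index $m\le n$ with $i\in W_m$, and let $m_i=n$ if there is none. Then $m_j\le m_i+1$ on every arc $i\to j$, and $m_{\sigma(i)}\le m_i$. Define

$$\psi_i=2^{m_i-n}\delta_i.$$

At every node $(P\psi)_i\le2\ell\,2^{m_i-n}$. On $W_0$ this is at most $\varepsilon/2$. Outside $W_0$ it is at most $R\Delta_i$, because $\Delta_i\ge2^{m_i-n}$. Also $\psi=0$ on $W_0$.

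*Condition (b) of Lemma 7.* The set $W=\{\psi<1\}$ lies in $W_n$. Since $(1+d\ell)^n\le(d\ln K)^{12\ln K}$ and $d^{-\ell/5}\le(d\ln K)^{-20\ln K}$,

$$(1+10^4\varepsilon^{-2})|W|\le K^3(d\ln K)^{-8\ln K}N\le d^{-40}N.$$

Let $h\ge0$ be a nonzero vector with at most $d^{-40}N$ nonzero entries. Integrating Assumption 1(a) with $m=2$ over the level sets of $h_i^2$ gives

$$\sum_{i\to j}\min\{h_i,h_j\}^2=ud|h|^2\quad\text{with}\quad u\le\frac3{2d}\le\frac34.$$

By regularity, the corresponding sum of squared maxima is $(2-u)d|h|^2$. The Cauchy–Schwarz inequality yields $h^\top Ph\le\sqrt{u(2-u)}\,|h|^2\le0.97|h|^2$. Lemma 7 now applies. $\square$

The two theorems determine the number of links per node that a wide sector requires.

**Corollary 9.** Let Assumption 2 hold, fix $k_1>0$, let $k_2$ be sufficiently large, and put

$$d^*=\frac{k_2}{k_1\ln k_2}.$$

If $d\ge(2/c)d^*$, then w.h.p. all couplings (3) synchronize the network on $\Gamma_{N,d}$. If $2\le d\le d^*/1000$, then w.h.p. some coupling (2) does not.

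*Proof.* In the first case $K\ge\sqrt{k_2}$, so $cK\ln K\ge k_2$. The first inequality in (12) holds because $d$ is large.

In the second case $1000K\ln K\le k_2$. All but finitely many $d$ satisfy $K_1\le dk_1\le e^d$, and for these Theorem 8 applies. For each remaining $d$, raise $k_1$ to $\max\{k_1,K_1/d\}$, which only narrows the sector. Then (14) holds for large $k_2$. $\square$

**Example 2.** A spectral gap cannot replace Assumption 1. Let Assumption 2 hold and let $d\ge3$. By Friedman (2008), the nontrivial eigenvalues of a random undirected $d$-regular graph have modulus at most $2\sqrt{d-1}+o(1)$ w.h.p. So there are arbitrarily large such graphs $G$ for which they lie in $[-0.95d,0.95d]$.

Define $\Gamma$ on $G\times\mathbb Z_3$ by the arcs $(g,r)\to(g',r+1)$ for adjacent $g,g'$. The matrix $(P+P^\top)/2$ has the simple eigenvalue $1$, and all its other eigenvalues are at most $0.95$. In particular, $\Gamma$ is strongly connected. The argument of Section 3.4, with the Euclidean distance to the constant vectors in place of (8), shows that the linear coupling $k(s)=k_1s$ synchronizes every such network once $K\ge20K_*$.

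Now take any $K\ge50\nu$ and $k_2=9K$. Bias the links towards one vertex $g_0$, in the spirit of Olesker-Taylor et al. (2024), by setting

$$\psi_{(g,r)}=2^{\operatorname{dist}_G(g,g_0)-n},\qquad2^n\ge4/\varepsilon.$$

Then $P\psi\le2\psi$, and $\Delta_i\ge\psi_i/2$ whenever $g\ne g_0$. So condition (a) of Lemma 7 holds with $R=4$. Moreover, $|W|\le3d^n$ and $h^\top Ph\le0.95|h|^2+(\sum_ih_i)^2/N$, which gives (b) for large $N$.

Thus, however large $K$ is, every sufficiently large network of this family fails to synchronize for some coupling with $k_2/k_1=9d$. By Theorem 6, random networks of the same degree tolerate the same sector once $K$ is large.

## 5. Conclusion and Outlook

Random regular directed networks of Chua oscillators tolerate any sector ratio with a gain independent of their size, even if the link gains vary arbitrarily in time. For oscillators with three equilibria, and $K=dk_1$ between a polylogarithmic threshold in $d$ and $e^d$, the largest admissible upper sector bound has order $K\ln K$. In this range, time-varying couplings are no more harmful than static ones, up to a constant factor.

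Several questions remain open. For $K>e^d$, the bounds (12) and (14) differ by a factor of order $\ln\ln K/\ln d$. The constants in Theorem 6 are far too conservative for numerical design, so the result should be read as a scaling law. The coupling function in Theorem 8 depends on the graph and need not be monotone, and the resulting equilibrium is not claimed to be stable. Conditions under which such equilibria give rise to attracting multi-cluster states would be of interest.
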